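\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\xhat}{\hat{\mathbf{x}}}
\newcommand{\xbar}{\bar{\mathbf{x}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\orthant}{\mathbb{R}^N_{\geq 0}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\RSet}{\mathcal{R}}
\newcommand{\SSet}{\mathcal{S}}
\newcommand{\key}{\mathcal{V}_{\mathrm{key}}}
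\newcommand{\nb}[1]{\mathcal{N}_{#1}}
\newcommand{\Preq}[1]{\mathcal{P}^{(#1)}}
\newcommand{\Q}[2]{\mathcal{Q}_{#1}^{(#2)}}
\DeclareMathOperator{\diag}{diag}

\title{The Critical Resource Ratio of the dDAB Game:\\ A Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the theorem of Guan et al.\ that determines how
much resource a defender needs in the dynamic Defender-Attacker Blotto (dDAB) game.
The setting is theirs: divisible resources on a strongly connected directed graph,
alternating and fully observed moves, and a finite or infinite horizon.
The main difficulty is that the attacker may split and merge its resources.
We view the attacker's allocation as the distribution of a single random walker,
and let the defender play the expected value of its response to that walker.
This one expectation replaces the original induction on subteams and the
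polyhedral geometry that supports it.
The proof is self-contained and does not use convexity of the safe sets.
\end{abstract}

\section{Introduction}

A team of robots that guards several locations must respond to an intruder while
moving at limited speed. The dynamic Defender-Attacker Blotto (dDAB)
game~\cite{shishika,guan} models this task by placing the Colonel Blotto
game~\cite{gross} on a graph. Two players take turns moving divisible resources
along the edges, and the defender must never be outnumbered at a key node.

Guan, Shishika, Marden, Dorothy, Tsiotras and Kumar~\cite[Theorem~7]{guan} found the
exact ratio of defender to attacker resources needed to hold a strongly connected
graph through time $T$. It is
\[
  \alpha_T=\frac1Y\,\max_{i}\ \min_{\x\in\Q{T}{i}}\ones^\top\x ,
\]
where $Y$ is the attacker's total resource and $\Q{T}{i}$ is a recursively defined
set of safe allocations against an attacker that starts at node $i$ and
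\emph{never splits}. The substance of the theorem is that the same amount suffices
against an attacker that splits and merges at will.

In this work, we derive that fact from one observation: a splitting attacker is the
average of no-splitting attackers, so the defender can play the average of its
responses to them.

\subsection{Related Work}

\paragraph*{dDAB games:}
Shishika et al.~\cite{shishika} introduced the game and solved it on directed rings
with self-loops. Chen et al.~\cite{chen} studied the defense of a shortest path
under limited sensing, starting from an attacker that cannot split.
The closest work is~\cite{guan}, which contains the only earlier proof of the general
theorem that we know. That proof assigns a defender subteam to each node.
At every step it divides the subteams in the attacker's proportions, moves the
pieces, and merges and rescales them. The merging requires the sets $\Q{k}{i}$ to be
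convex, which is established through extreme actions, reachable sets of polytopes,
and a reversed graph. We keep their safe sets and their idea of responding in
proportion. In contrast to their construction, we weight whole walks, so that
nothing has to be merged.

\paragraph*{Fractional games and flows on graphs:}
Giroire et al.~\cite{giroire} developed a linear programming framework for
fractional versions of Cops and Robbers and related games. As we recall, they also
show that splitting does not help the evading player in their framework; we have not
rechecked that argument and do not use it. Cohen et al.~\cite{cohen} describe the
moves of fractional guards by flows, as we do in Lemma~\ref{lem:convex}.
Decomposing a flow into paths is classical~\cite{ford}, and identifying a population
with the distribution of one randomly moving robot is standard in swarm
control~\cite{berman}.

\paragraph*{Robust control:}
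For linear systems with convex constraints, controls designed for the extreme
disturbance sequences can be interpolated to handle all disturbances. This principle
appears in the min-max predictive control of Scokaert and Mayne~\cite{scokaert}.
Product weights like those in our formula~\eqref{eq:strategy} appear in the
poly-affine decision rules of Guigues, Juditsky and Nemirovski~\cite{guigues}.
The principle is therefore not ours. We apply it to the bilinear dDAB dynamics, with
walks as the scenarios, and prove everything that we need from it.

\subsection{Contributions}

For divisible resources on any strongly connected directed graph, with any nonempty
set of key nodes and any horizon $T\leq\infty$, we obtain:
\begin{enumerate}
  \item An explicit formula that turns \emph{any} successful defense against
  no-splitting attackers into a successful defense against all attackers
  (Theorem~\ref{thm:avg}).
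  \item A short proof of the superposition theorem, the critical resource ratio, and
  the no-splitting corollaries of~\cite[Theorems 6--7, Corollaries 1--2]{guan}
  (Theorem~\ref{thm:main} and Corollary~\ref{cor:nosplit}).
  \item A state-feedback form of the defense that keeps no record of subteams
  (Proposition~\ref{prop:feedback}).
\end{enumerate}
Table~\ref{tab:compare} shows which parts of the original proof are removed and
which are kept.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{p{0.61\textwidth}p{0.32\textwidth}}
\hline
Ingredient of the proof in~\cite{guan} & In the present proof\\
\hline
Extreme actions, reachable polytopes (Theorem 1, Lemmas 1--2) & not needed\\
Reversed graph and reversed actions (Lemmas 5--6) & not needed\\
Polyhedrality, hence convexity, of the safe sets (Theorem 3) & not needed\\
Splitting and merging of subteams (Theorem 8, Lemmas 9--10)
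  & one expectation (Theorem~\ref{thm:avg})\\
Formula for combining subteam actions (Lemma 8)
  & a linear image (Lemma~\ref{lem:convex})\\
No-splitting game (Theorems 2, 4, 5, Lemmas 3, 4, 7)
  & kept (Lemmas~\ref{lem:Q} and~\ref{lem:nosplit})\\
\hline
\end{tabular}
\caption{Comparison of the two proofs. Numbers in the left column refer
to~\cite{guan}.}
\label{tab:compare}
\end{table}

\section{Problem Formulation}

We use the model of~\cite{guan}. Let $\mathcal{G}=(\V,\E)$ be a strongly connected
directed graph with $N$ nodes and at least one edge; self-loops are allowed.
Write $\nb{i}=\{j\mid(i,j)\in\E\}$, and fix a nonempty set $\key\subseteq\V$ of key
nodes. The defender owns $X>0$ units of resource and the attacker owns $Y>0$.
Their allocations are vectors $\x_t\in\Delta_X$ and $\y_t\in\Delta_Y$, where
$\Delta_Z=\{\z\in\orthant\mid\ones^\top\z=Z\}$.
The $i$-th unit vector is $\e_i$, and vector inequalities are componentwise.

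\subsection{Dynamics}

Let $\M$ be the set of nonnegative $N\times N$ matrices $M$ with $[M]_{ji}=0$
whenever $(i,j)\notin\E$. The admissible actions form the nonempty compact set
$\K=\{K\in\M\mid K^\top\ones=\ones\}$, and the allocations evolve by
\[
  \x_{t+1}=K_t\x_t,\qquad \y_{t+1}=F_t\y_t,\qquad K_t,F_t\in\K .
\]

\subsection{Information Structure and Terminal Condition}

The allocations are chosen in the order $\y_{-1},\x_0,\y_0,\x_1,\y_1,\dots$, where
$\y_{-1}\in\Delta_Y$ and $\x_0\in\Delta_X$ are free. A strategy selects a player's
next allocation as a function of all earlier ones. A \emph{breach} occurs at time
$t\geq0$ if $[\y_t]_j>[\x_t]_j$ for some $j\in\key$.
For $T\in\{0,1,\dots\}\cup\{\infty\}$, the defender \emph{defends through $T$} if
there is no breach at any finite time $t\leq T$. We set $\infty-t=\infty$.

\subsection{Research Problem}

\begin{definition}[Critical Resource Ratio~\cite{guan}]
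The ratio $\alpha_T$ is the least $\alpha>0$ with the following property: whenever
$X\geq\alpha Y$, some defender strategy defends through $T$ against every initial
allocation $\y_{-1}$ and every attacker strategy.
\end{definition}

\begin{problem}
Determine $\alpha_T$, and give a winning strategy for the defender when
$X\geq\alpha_TY$ and for the attacker when $X<\alpha_TY$.
\end{problem}

\section{Reachable Sets}

The \emph{reachable set} of $\x\in\orthant$ is the compact set
$\RSet(\x)=\{K\x\mid K\in\K\}$. Although $K\x$ is bilinear in $K$ and $\x$, an average
of admissible moves is admissible. To see this, we record the amount of resource sent
along each edge instead of the fraction.

\begin{lemma}[Convexity of Moves]\label{lem:convex}
The set $\Gamma=\{(\x,\x')\mid\x\in\orthant,\ \x'\in\RSet(\x)\}$ satisfies
\begin{equation}\label{eq:flow}
  \Gamma=\{(M^\top\ones,\,M\ones)\mid M\in\M\}.
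\end{equation}
In particular, $\Gamma$ is convex.
\end{lemma}

\begin{proof}
The matrices in $\M$ are exactly those of the form $M=K\diag(\x)$ with $K\in\K$ and
$\x\in\orthant$. Indeed, given $M$, take $\x=M^\top\ones$ and form $K$ by dividing each
nonzero column by its sum and replacing each zero column by an admissible one.
For $M=K\diag(\x)$ we have $(M^\top\ones,M\ones)=(\x,K\x)$. This
gives~\eqref{eq:flow}, so $\Gamma$ is a linear image of the convex set $\M$.
\end{proof}

\section{No-Splitting Attacker}

An attacker is \emph{no-splitting} if $\y_t=Y\e_{i_t}$ for all $t\geq-1$. Its possible
plays are exactly the walks $i_{-1},i_0,i_1,\dots$ in $\mathcal{G}$.
This section solves the game against such an attacker. The arguments (backward
induction, compactness, and a patrol along a loop) follow~\cite{guan}.

\subsection{Safe Sets}

An attacker at node $i$ can strike any key node in $\nb{i}$, so the defender must be
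in the \emph{required set}
\[
  \Preq{i}=\{\x\in\orthant\mid[\x]_j\geq Y\ \ \forall j\in\nb{i}\cap\key\}.
\]

\begin{definition}[Q-sets~\cite{guan}]
Set $\Q{0}{i}=\Preq{i}$ and, for finite $k\geq1$,
\begin{equation}\label{eq:Q}
  \Q{k}{i}=\big\{\x\in\Preq{i}\ \big|\
  \RSet(\x)\cap\Q{k-1}{j}\neq\varnothing\ \ \forall j\in\nb{i}\big\}.
\end{equation}
Finally, set $\Q{\infty}{i}=\bigcap_{k<\infty}\Q{k}{i}$.
\end{definition}

\begin{lemma}[Basic Properties]\label{lem:Q}
For $k\leq\infty$, the set $\Q{k}{i}$ is nonempty, closed, and upward closed.
The sets decrease with $k$, and~\eqref{eq:Q} also holds for $k=\infty$.
\end{lemma}

\begin{proof}
Take a closed walk through all nodes, and let $\xbar$ place $Y$ units at each of its
positions. Then $\xbar\geq Y\ones$, and advancing everything by one position shows
that $\xbar\in\RSet(\xbar)$.

Induction on finite $k$ now shows that $\Q{k}{i}$ contains $\xbar$, is upward closed
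(since $\z\geq\x$ implies $K\z\geq K\x$), and is closed (if $\x_n\to\x$ and
$K_n\in\K$, then $K_n\x_n\to K\x$ along a subsequence, for some $K\in\K$).
These three properties pass to the intersection. The sets decrease because
$\Q{1}{i}\subseteq\Q{0}{i}$ and~\eqref{eq:Q} preserves inclusions.
Lastly, the nested compact sets $\RSet(\x)\cap\Q{k}{j}$, $k<\infty$, are all nonempty
if and only if their intersection is nonempty. This is~\eqref{eq:Q} for $k=\infty$.
\end{proof}

\subsection{Strategies}

\begin{lemma}[Sufficiency and Necessity]\label{lem:nosplit}
Let $\y_{-1}=Y\e_i$.
\begin{enumerate}
  \item[(a)] If $\x_0\in\Q{T}{i}$ with $T\leq\infty$, then the defender can defend
  through $T$ against all no-splitting attackers.
  \item[(b)] If $\x_0\notin\Q{k}{i}$ with $k<\infty$, then a no-splitting attacker can
  force a breach by time $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By~\eqref{eq:Q}, the defender can maintain $\x_t\in\Q{T-t}{i_{t-1}}$ for all
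$t\leq T$. Then $\x_t\in\Preq{i_{t-1}}$, so no move to a node $i_t\in\nb{i_{t-1}}$
causes a breach.

(b) The attacker maintains $\x_t\notin\Q{k-t}{i_{t-1}}$ until it wins.
If $\x_t\notin\Preq{i_{t-1}}$, it moves to a key node holding less than $Y$ and
breaches it. Otherwise $t<k$, and by~\eqref{eq:Q} it can move to a node $i_t$ with
$\RSet(\x_t)\cap\Q{k-t-1}{i_t}=\varnothing$.
\end{proof}

\section{Generalized Defense by Averaging}

\subsection{From Walks to Arbitrary Attackers}

We now allow the attacker to split. The next theorem makes no reference to the
Q-sets.

\begin{theorem}[Averaging]\label{thm:avg}
Let $T\leq\infty$. Suppose that, for each node $i$, a defender starting from
$\xhat^{(i)}\in\orthant$ can defend through $T$ against all no-splitting attackers
that start at $i$. Then, for every $\y_{-1}\in\Delta_Y$, a defender starting from
\begin{equation}\label{eq:start}
  \x_0=\sum_{i\in\V}\frac{[\y_{-1}]_i}{Y}\,\xhat^{(i)}
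\end{equation}
can defend through $T$ against all attackers that start from $\y_{-1}$.
\end{theorem}

\begin{proof}
Fix the given strategies. Let $\sigma(i_{-1},\dots,i_{t-1})$ be the allocation they
prescribe at time $t\leq T$ against the walk $i_{-1},\dots,i_{t-1}$, so that
$\sigma(i)=\xhat^{(i)}$.

Consider any admissible attacker sequence $\y_{-1},\y_0,\dots$. On observing $\y_t$,
the defender fixes a matrix $F_{t-1}\in\K$ with $\y_t=F_{t-1}\y_{t-1}$.
Let $I_{-1},I_0,\dots$ be the Markov chain with initial distribution $\y_{-1}/Y$ that
moves from $I_{t-1}=i$ to $I_t=j$ with probability $[F_{t-1}]_{ji}$.
This chain is a random walk in $\mathcal{G}$, and $I_t$ has distribution $\y_t/Y$.
The defender plays
\begin{equation}\label{eq:strategy}
  \x_t=\Ex[\bxi_t],\qquad\text{where }\ \bxi_t=\sigma(I_{-1},\dots,I_{t-1}).
\end{equation}
At $t=0$ this is~\eqref{eq:start}. Three properties remain to be checked.

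\emph{Causality.} The distribution of $(I_{-1},\dots,I_{t-1})$ is determined by
$\y_{-1}$ and $F_{-1},\dots,F_{t-2}$. These are known when $\x_t$ is chosen.

\emph{Admissibility.} For $t<T$ we have $(\bxi_t,\bxi_{t+1})\in\Gamma$ along every
walk. Its expectation $(\x_t,\x_{t+1})$ is a finite convex combination of such pairs,
and so lies in $\Gamma$ by Lemma~\ref{lem:convex}.

\emph{Safety.} For $t\leq T$ and $j\in\key$ we have $[\bxi_t]_j\geq Y[\e_{I_t}]_j$
along every walk, because $\sigma$ defends against that walk. Taking expectations
gives $[\x_t]_j\geq Y\,\Prob(I_t=j)=[\y_t]_j$.
\end{proof}

\begin{remark}
The walk is never sampled. Rule~\eqref{eq:strategy} is a deterministic finite sum
over walks, with weights
$Y^{-1}[\y_{-1}]_{i_{-1}}\prod_{s=0}^{t-1}[F_{s-1}]_{i_si_{s-1}}$.
It succeeds against every admissible sequence $(\y_t)$, including one that the
attacker produces in reaction to the defender's moves.
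\end{remark}

\subsection{The Critical Resource Ratio}

\begin{theorem}[Critical Resource Ratio~\cite{guan}]\label{thm:main}
Let $T\leq\infty$.
\begin{enumerate}
  \item[(a)] If $\x_0$ has the form~\eqref{eq:start} with $\xhat^{(i)}\in\Q{T}{i}$ for
  all $i$, then the defender can defend through $T$ against all attackers that start
  from $\y_{-1}$.
  \item[(b)] The critical resource ratio exists and equals
  \begin{equation}\label{eq:crr}
    \alpha_T=\frac1Y\,\max_{i\in\V}\ \min_{\x\in\Q{T}{i}}\ones^\top\x .
  \end{equation}
  \item[(c)] If $X<\alpha_TY$, then there is a finite $k\leq T$ such that a
  no-splitting attacker, starting at a suitable node, can force a breach by time $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{lem:nosplit}(a) followed by Theorem~\ref{thm:avg}.

Let $\beta$ be the right-hand side of~\eqref{eq:crr}. The minima are attained because
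the Q-sets are nonempty closed subsets of $\orthant$. Also $\beta\geq1$, because some
node has a key out-neighbor.

Suppose $X\geq\beta Y$. By upward closure, each $\Q{T}{i}$ contains a point
$\xhat^{(i)}\in\Delta_X$. For every $\y_{-1}$, the allocation~\eqref{eq:start} then
lies in $\Delta_X$, and the defender wins by (a).

Suppose $X<\beta Y$. Then $\Delta_X\cap\Q{T}{i}=\varnothing$ for some $i$. Hence
$\Delta_X\cap\Q{k}{i}=\varnothing$ for some finite $k\leq T$; when $T=\infty$, this
holds because these sets are compact and nested. An attacker that starts at $i$
forces a breach by time $k$, by Lemma~\ref{lem:nosplit}(b). The two cases prove (b)
and (c).
\end{proof}

By (c), a resource level that suffices for every finite horizon also admits a single
strategy that defends forever. Thus $\alpha_\infty=\sup_{k<\infty}\alpha_k$.

\begin{corollary}[No Incentive to Split]\label{cor:nosplit}
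Let $T\leq\infty$, and let the attacker choose $\y_{-1}$ freely. If the attacker can
force a breach by time $T$, then it can do so without splitting. If the defender can
defend through $T$ against all no-splitting attackers, then it can do so against all
attackers.
\end{corollary}

\begin{proof}
In the first case $X<\alpha_TY$, and Theorem~\ref{thm:main}(c) applies.
In the second case Theorem~\ref{thm:main}(c) shows that $X\geq\alpha_TY$.
\end{proof}

In particular, when $X<\alpha_\infty Y$, the earliest time by which a breach can be
forced is the least $k$ with $X<\alpha_kY$, and a no-splitting attacker achieves it.

\begin{remark}
The same proof applies when the players move on different strongly connected graphs
with the same nodes. The sets $\nb{i}$, the matrices $F_t$ and the walker use the
attacker's edges, while $\RSet$, $\M$ and $\xbar$ use the defender's.
\end{remark}

\subsection{Example on a Ring}

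Consider a directed ring with $N\geq2$ nodes, each of which is a key node with a
self-loop. Against a no-splitting attacker at node $i$, the defender holds
$Y(\e_i+\e_{i+1})$, with indices modulo $N$, and advances whenever the attacker does.
Rule~\eqref{eq:strategy} becomes
\[
  [\x_t]_j=Y\,\Prob\big(I_{t-1}\in\{j-1,j\}\big)=[\y_{t-1}]_{j-1}+[\y_{t-1}]_j .
\]
This recovers the indefinite defense with $X=2Y$ in~\cite[Theorem~3]{shishika}.

\section{Algorithmic Solution}

The proof of the main theorem is complete. Since the sum in~\eqref{eq:strategy} can
have exponentially many terms, we add a way to play without evaluating it.
We use the standard fact that a linear image of a polyhedron is a
polyhedron~\cite[Section~2.8]{bertsimas}.

\subsection{Q-set Construction}

The flow description also gives a direct proof of~\cite[Theorem~3]{guan}.

\begin{proposition}\label{prop:poly}
For finite $k$, each $\Q{k}{i}$ is a polyhedron. Hence $\Q{k}{i}$ is convex for all
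$k\leq\infty$.
\end{proposition}

\begin{proof}
Each $\Preq{i}$ is a polyhedron. By~\eqref{eq:flow}, the recursion~\eqref{eq:Q} reads
\[
  \Q{k}{i}=\Preq{i}\cap\bigcap_{j\in\nb{i}}
  \big\{M^\top\ones\ \big|\ M\in\M,\ M\ones\in\Q{k-1}{j}\big\}.
\]
By induction, each set in braces is a linear image of a polyhedron.
The set $\Q{\infty}{i}$ is an intersection of convex sets.
\end{proof}

\subsection{State Feedback}

For $\y\in\Delta_Y$, define the Minkowski sum
$\SSet_k(\y)=\sum_{i\in\V}([\y]_i/Y)\,\Q{k}{i}$.

\begin{proposition}[Feedback Strategy]\label{prop:feedback}
Let $T\leq\infty$ and $\x_0\in\SSet_T(\y_{-1})$. The rule
\begin{equation}\label{eq:feedback}
  \text{choose any }\ \x_{t+1}\in\RSet(\x_t)\cap\SSet_{T-t-1}(\y_t),
  \qquad 0\leq t<T,
\end{equation}
can always be carried out, and it defends through $T$ against all attackers that
start from $\y_{-1}$.
\end{proposition}

\begin{proof}
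Time $0$ is safe by Theorem~\ref{thm:main}(a). If $T\geq1$,
apply~\eqref{eq:strategy} to the strategies in the proof of
Lemma~\ref{lem:nosplit}(a). Then $\Ex[\bxi_1]\in\RSet(\x_0)$ and
$\bxi_1\in\Q{T-1}{I_0}$. Since the Q-sets are nonempty and convex,
\[
  \Ex[\bxi_1]=\sum_{j:\,[\y_0]_j>0}\frac{[\y_0]_j}{Y}\,\Ex[\bxi_1\mid I_0=j]
  \ \in\ \SSet_{T-1}(\y_0).
\]
So~\eqref{eq:feedback} is feasible at $t=0$. Any choice of $\x_1$ restores the
hypothesis with horizon $T-1$, and the claim follows by induction on $t$.
\end{proof}

For finite $T$, once the Q-sets are described by inequalities, each step
of~\eqref{eq:feedback} is one linear feasibility problem in $M$ and the vectors
$\z^{(j)}$:
\[
  M\in\M,\qquad M^\top\ones=\x_t,\qquad
  M\ones=\sum_{j\in\V}\frac{[\y_t]_j}{Y}\,\z^{(j)},\qquad
  \z^{(j)}\in\Q{T-t-1}{j}\ \ \forall j\in\V .
\]
The defender then sends $[M]_{ji}$ units from node $i$ to node $j$.

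\section{Open Problems}

Guan et al.~\cite{guan} ask when the recursion~\eqref{eq:Q} stabilizes after finitely
many steps, and whether $\alpha_\infty$ is an integer on every undirected graph.
Our argument does not address either question. Like their theorem, it concerns
divisible resources, and the allocations in~\eqref{eq:strategy} need not be integral.

\section{Conclusion}

In this work, we reproved the formula for the critical resource ratio of the dDAB
game on strongly connected graphs, for finite and infinite horizons.
Every attacker play is the mean of a random walk, and both admissibility and safety
are preserved under taking means. A defense against single walks therefore yields a
defense against every attacker with the same amount of resource.

\end{document}
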